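# Synthetic Data via Stable Partitions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Differential privacy lets a data provider analyze many disjoint subpopulations for the privacy cost of one, provided the subpopulations are fixed in advance. Clustering and $k$-anonymization choose their subpopulations by looking at the data, and a single record can then rearrange all of them.

We show that parallel composition extends to partitions chosen from the data. Fix a group size $m$ and any cost on sets of records that does not decrease when records are added. We give a randomized procedure that draws disjoint groups from a data set of at most $n$ records. With high probability each group has at least $m$ records, and *every* set $G$ of finite cost has all but $O(m\log n\log(1/\delta)/\epsilon^2)$ of its records placed in groups that cost no more than $G$. For $\epsilon\le1$, running any $(1,\delta)$-differentially private computation on each group is $(\epsilon,4\delta)$-differentially private in total, however many groups there are. The factor $\log n$ is necessary, up to $\log\log n$, for procedures that are stable in our sense. The procedure takes exponential time in general.

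A private algorithm for one group thus yields, as a black box, a private algorithm for $K$ unknown groups, with overhead nearly linear in $K$. We prove this for minimizing any bounded loss (publishing $\tilde O(K)$ models in place of $K$, at fixed privacy and accuracy), and for $K$-median in any bounded metric space (losing a constant factor). For records with $d$ attributes, and any loss assigned to generalized records, we show that private synthetic data matches any $k$-anonymization on 99% of the records in expectation once $k\ge\tilde O(\sqrt d/\epsilon)$. For small $\delta$, $k=\Omega(\sqrt d/\epsilon)$ is necessary.

## 1. INTRODUCTION

Suppose a statistical agency holds records with many attributes each, and wants to publish a synthetic version of them. A natural plan is to gather similar records into groups, summarize each group privately, and synthesize records from the summaries. Each person belongs to one group, so one might hope to pay for only one summary.

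This works when the groups come from a fixed partition of the domain. The adaptive histograms of [1] build on that fact: they descend a fixed hierarchy, and use the data only to decide where to stop. That work sets aside domains with no natural hierarchy. It also observes that $k$-anonymization [19] is free to choose among many ways of grouping the same records. It offers a private heuristic for making this choice, with no guarantee relative to the best $k$-anonymization.

We study whether differential privacy has to give up this freedom. We let the data provider say what makes a group good through an arbitrary monotone cost, such as its radius, or the number of attributes on which its members disagree. We want groups nearly as good as any that could be chosen with full knowledge of the data, on which any private computation can be run at the cost of running it once. We show that such groups can always be found.

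### 1.1 Related Work

Parallel composition for fixed partitions appears in [1, 15]. The histograms of [1], like PrivTree [23], have a privacy cost independent of their depth. The analysis in [1] discards records at each step and tracks the single record on which two executions differ. This is our starting point.

Three lines of work let the groups depend on the data in restricted ways.

Gupta et al. [12] run greedy set cover with the exponential mechanism, and charge each record only until it is covered; see also [6]. Our accounting is in the same spirit. Their method publishes the set defining each group, so groups must be larger than the logarithm of the number of candidate sets. For boxes or balls in $d$ dimensions this is of order at least $d$, although about $\sqrt d$ records suffice to summarize one group.

The Reorder-Slice-Compute method of Cohen et al. [7] runs arbitrary private computations on successive slices of the data, with an $\epsilon$ independent of the number of slices. Each slice is a prefix in an announced ordering of *individual* records, so the method does not search for records that are similar to *one another*.

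FriendlyCore [22] does use similarity between records, through a pairwise predicate. It extracts a single core, consisting of records similar to most of the data set.

For private $K$-median in a finite metric space $D$, Jones et al. [13] obtain a constant approximation with additive error proportional to $K\log|D|$. Euclidean space admits dimension reduction [11], and there additive error $\tilde O(K\sqrt d)$ is known for $K$-means [17]. We know of no earlier reduction from $K$ clusters to one that works for every metric or loss with nearly linear overhead.

Several papers connect $k$-anonymity to differential privacy. Li et al. [14] combine sampling with a generalization that does not depend on the data. Soria-Comas et al. [20] form groups along a fixed order, so that one record changes every group slightly. Boedihardjo et al. [4] use microaggregation to preserve low order marginals on average. These methods do not compete with the best anonymization of the given data.

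### 1.2 Contributions

Throughout, $0<\epsilon\le1$ and $0<\delta\le1/2$, and $n\ge2$ is a public bound on the number of records.

Our main contribution is a parallel composition theorem for groups selected by an arbitrary monotone cost (Theorems 4 and 5). It assumes nothing about the domain or about how the private computations work. If a computation needs $m$ records, then a subpopulation hidden anywhere in the data is served once it has $O(m\log n\log(1/\delta)/\epsilon^2)$ records. We derive three consequences.

- **Fitting many models.** For any loss in $[0,1]$, suppose one model can be fitted privately on every set of at least $m$ records. At fixed privacy and accuracy, $\tilde O(Km)$ records then suffice to publish $\tilde O(K)$ models that compete with the best $K$. For convex Lipschitz losses in $d$ dimensions this is $\tilde O(K\sqrt d)$ records. The exponential mechanism, which returns exactly $K$ models, uses $\tilde O(Kd)$.
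- **Histograms without a hierarchy.** In any bounded metric space, a private algorithm that locates one group, with no outliers, yields an adaptive histogram and a $K$-median algorithm. On a $d$-dimensional grid under $\ell_\infty$, at fixed $\epsilon$, we get approximation factor 4 and additive error $\tilde O(K\sqrt d)$, where [13] gives $\tilde O(Kd)$.
- **Competing with $k$-anonymity.** The informal correspondence in [1] between $k$ and $1/\epsilon$ becomes a theorem, with $k=\tilde\Theta(\sqrt d/\epsilon)$ for $d$ attributes. The guarantee holds in expectation, for small $\delta$, and exempts a fixed small fraction of the records.

These results concern accuracy, and we do not give polynomial time algorithms. They also require $\delta>0$.

### 1.3 Overview of Techniques

We never publish a description of a group. Instead we sample the group itself, as a set of records, and keep it secret.

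We list all subsets of the remaining data by increasing cost, give a subset $T$ the weight $z^{|T|}$ for a small $z$, and pick a random position in the list. A cheap set of $s$ records contributes weight $(1+z)^s$ through its subsets. For $s$ of order $m\log n/z$, this far exceeds the total weight of all sets with fewer than $m$ records. The chosen group is therefore both large and cheap.

A new record $x$ inserts each set $T+x$ somewhere after $T$, with $z$ times its weight. If one execution draws $T+x$ and the other draws $T$, they are left with identical data. The privacy proof sums over the rounds in which this could have happened, much as in amplification by random check-ins [2]. The resulting likelihood ratio is a martingale with small increments, and the total variance is bounded because $x$ can be drawn only once.

### 1.4 Paper Outline

Section 2 gives definitions and explains why the greedy partition fails. Section 3 presents the stable partition and its analysis. Section 4 reduces problems with many groups to problems with one, and Section 5 treats synthetic data and $k$-anonymity. Section 6 proves two lower bounds, and Section 7 concludes.

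## 2. TECHNICAL PRELIMINARIES

A data set is a set of at most $n$ records from a domain $D$. Records carry identifiers, so values may repeat. We write $T+x$ and $T-x$ for adding and removing a record. The notation $\tilde O$ hides polylogarithmic factors in $n$, $1/\delta$, the dimension, and the number of values per attribute.

A *cost* assigns a number $c(T)\in[0,\infty]$ to each set of records, with $c(\emptyset)=0$ and
$$T\subseteq U\quad\Longrightarrow\quad c(T)\le c(U).$$
A set is *admissible* if its cost is finite. Any property of nonempty sets that is inherited by subsets defines a cost with values $0$ and $\infty$.

### 2.1 Differential Privacy

Distributions $P$ and $Q$ are *$(\epsilon,\delta)$-close* if $P(E)\le e^\epsilon Q(E)+\delta$ and $Q(E)\le e^\epsilon P(E)+\delta$ for every event $E$.

**Definition 1.** *A randomized computation $M$ is $(\epsilon,\delta)$-differentially private if $M(A)$ and $M(A+x)$ are $(\epsilon,\delta)$-close for all $A$ and $x$.*

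We abbreviate this to $(\epsilon,\delta)$-private, and use four standard facts.

- *Histograms* [8]. Adding Laplace noise of scale $1/\epsilon$ to the counts of a fixed partition is $(\epsilon,0)$-private.
- *Composition* [9]. Privacy parameters add under adaptive composition. Moreover, $d$ computations that are each $(\epsilon_0,0)$-private are together $\big(\epsilon_0\sqrt{2d\ln(1/\delta)}+d\epsilon_0(e^{\epsilon_0}-1),\ \delta\big)$-private.
- *The exponential mechanism* [16]. Given $J$ options whose scores change by at most one when a record is added, there is an $(\epsilon,0)$-private choice that falls short of the best score by $u$ or more with probability at most $Je^{-\epsilon u/2}$.
- *Sampling* [14]. Keeping each record independently with probability $p$, and then running a $(1,\delta)$-private computation, is $((e-1)p,\ p\delta)$-private.

### 2.2 Summarizing One Group

The following routine is standard, and will be our running example of a computation on one group. A *box* in $[L]^d$ is a product of intervals.

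**Lemma 1.** *For $0<\beta<1$ there is a $(1,\delta)$-private computation that, given $|T|\ge4\sqrt{8d\ln(1/\delta)}\,\ln(dL/\beta)$ records in $[L]^d$, returns a point in the smallest box containing $T$ with probability at least $1-\beta$.*

*Proof.* For each coordinate $j$, give $v\in[L]$ the score
$$\min\big(|\{x\in T:x_j\le v\}|,\ |\{x\in T:x_j\ge v\}|\big),$$
and run the exponential mechanism with $\epsilon_0=1/\sqrt{8d\ln(1/\delta)}$. A median scores at least $|T|/2$, and values outside the range of $T$ score zero. Some coordinate fails with probability at most $dLe^{-\epsilon_0|T|/4}\le\beta$. Composition gives privacy parameter at most $1/2+2d\epsilon_0^2\le1$. □

### 2.3 Greedy Partitions

The obvious way to form groups is to remove the cheapest set of $m$ records and repeat. One new record can change the first group completely. The two executions then differ in up to $2m-1$ remaining records, each of which can change a later group. Adding noise to the summaries does not hide changes of this size.

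We ask instead that a record have almost no effect on how the *other* records are grouped. A *grouping procedure* returns a sequence of disjoint subsets of its input, possibly interspersed with a symbol $\bot$ meaning "no group".

**Definition 2.** *A grouping procedure is $(\epsilon,\delta)$-stable if, for all $A$ and $x\notin A$, its output on $A$ is $(\epsilon,\delta)$-close to its output on $A+x$ with $x$ erased.*

## 3. STABLE PARTITIONS

For a desired group size $m\ge1$, set
$$z=\frac{\epsilon^2}{400\ln(1/\delta)},\qquad N=n^{m+3},\qquad s=\left\lceil\frac{2(m+6)\ln n}{z}\right\rceil. \tag{1}$$
Note that $m\le s\le15m\ln n/z$, and that $(1+z)^s\ge e^{zs/2}\ge n^3N$.

Order sets of records by cost, then by size, and then by any fixed rule. Call this order $\prec$. Monotonicity of the cost means that every set comes after its proper subsets.

### 3.1 Drawing One Group

Figure 1 draws one group from the remaining records $R$.

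```
Algorithm Draw(R, c, m)
  List the admissible subsets of R in the order ≺.
  Lay them end to end on [0, ∞), giving T a half-open
      interval of length z^|T|.
  Sample V ≥ 0 with density N / (N + v)^2.
  If V lies in the interval of some T, return T.
  Else return ⊥.
```
**Figure 1: Drawing one group**

**Lemma 2.** *With probability at least $1-2/n^3$, both of the following hold.*

*(a) If Draw returns a set $T$, then $m\le|T|\le s$.*

*(b) For every admissible $G\subseteq R$ with $|G|\ge s$, Draw returns a set $T$ with $c(T)\le c(G)$.*

*Proof.* At most $n^m$ subsets have fewer than $m$ records. Each has length at most one, and the density of $V$ is at most $1/N$. So one of them is returned with probability at most $n^{-3}$. Also $\Pr[V\ge v]=N/(N+v)$, so $V<(1+z)^s$ except with probability $n^{-3}$. Assume that neither failure occurs.

The subsets of an admissible set of $s$ records have total length $(1+z)^s>V$. A set with more than $s$ records comes after all subsets of such a set, so it is not returned. This proves (a). For (b), the sets of cost at most $c(G)$ form an initial segment of the list. The segment includes all subsets of $G$, so it extends beyond $V$. □

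Write $P_R(\cdot)$ for the distribution of Draw on $R$. It is positive on $\bot$ and on every admissible subset of $R$, including the empty set.

**Lemma 3.** *Let $x\notin R$. If $T$ is $\bot$ or an admissible subset of $R$, then*
$$(1-2z)\,P_R(T)\ \le\ P_{R+x}(T)\ \le\ P_R(T). \tag{2}$$
*If $T$ is an admissible subset of $R$, then also*
$$P_{R+x}(T+x)\ \le\ z\,P_R(T). \tag{3}$$

*Proof.* Treat $\bot$ as the last entry of the list, with an interval of infinite length. Let the interval of $T$ start at $u$ in the list for $R$, and at $u'$ in the list for $R+x$.

The new entries before $T$ have the form $U+x$. For each of them, $U$ is admissible and $U\prec U+x\prec T$, so $U$ is already counted in $u$. The entry $U+x$ has $z$ times the length of $U$. Hence $u\le u'\le(1+z)u$. Shifting the interval from $u$ to $u'$ multiplies the density at each of its points by a factor between $(1+z)^{-2}\ge1-2z$ and $1$. This proves (2).

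If $T+x$ is not admissible, (3) is trivial. Otherwise its interval lies to the right of the interval that $T$ has in the list for $R$, and is $z$ times as long. The density is decreasing, which gives (3). □

### 3.2 Drawing Many Groups

Figure 2 repeatedly draws a group, computes on it, and discards it. The analyst may choose each cost and computation after seeing the earlier published outputs.

```
Algorithm Peel(A)
  R ← A.
  For t = 1, ..., τ:
      Receive a cost c_t, a size m_t, and a computation M_t.
      T_t ← Draw(R, c_t, m_t).
      If T_t = ⊥, publish y_t = ⊥.
      Else publish y_t = M_t(T_t), and set R ← R \ T_t.
```
**Figure 2: Computing on groups chosen from the data**

**Theorem 4.** *Suppose that $M_t(T)$ and $M_t(T+x)$ are $(1,\delta_0)$-close whenever $c_t(T+x)<\infty$. Then for any number of rounds $\tau$, the transcripts $(T_t-x,\ y_t)_{t\le\tau}$ of Peel on $A$ and on $A+x$ are $(\epsilon,\ \delta+3\delta_0)$-close. In particular, the published outputs are $(\epsilon,\ \delta+3\delta_0)$-private.*

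*Proof.* Fix $A$ and $x\notin A$, and condition on the analyst's coins. Let $P$ and $Q$ be the distributions of the transcript on $A$ and on $A+x$.

We first remove $\delta_0$. For admissible $T+x$, let $\mu$ and $\nu$ be the distributions of $M_t(T)$ and $M_t(T+x)$. The measure $\min(\nu,e\mu)$ has mass $1-\eta$ for some $\eta\le\delta_0$. So
$$\tilde\nu=\min(\nu,e\mu)+\eta\mu$$
is a distribution within total variation distance $\delta_0$ of $\nu$, and $\tilde\nu\le4\mu$. Let $\tilde Q$ be the distribution of the transcript on $A+x$ when $\tilde\nu$ is used in place of $\nu$. At most one group contains $x$, so $\tilde Q$ is within total variation distance $\delta_0$ of $Q$. Since $e^\epsilon\le3$, it suffices to show that $P$ and $\tilde Q$ are $(\epsilon,\delta)$-close.

Next we compute the likelihood ratio. A transcript determines the analyst's choices, and the set $R_t\subseteq A$ of records other than $x$ that remain before round $t$. From now on $T_t$ denotes the group with $x$ erased. Define
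$$b_t=\frac{P_{R_t+x}(T_t)}{P_{R_t}(T_t)},\qquad a_t=\frac{P_{R_t+x}(T_t+x)}{P_{R_t}(T_t)}\cdot\frac{d\tilde\nu}{d\mu}(y_t),$$
with $a_t=0$ if $T_t=\bot$ or if $T_t+x$ is not admissible. Lemma 3 gives
$$0\le1-b_t\le2z,\qquad 0\le a_t\le4z.$$
A draw from $R_t+x$ either contains $x$ or does not, so under $P$,
$$\mathbf E[\,a_t+b_t\mid\text{rounds before }t\,]=1. \tag{4}$$

Let $B_t=b_1\cdots b_t$, with $B_0=1$. On $A+x$, a transcript can arise with $x$ never drawn, or with $x$ drawn in some round $t$. The first case contributes $B_\tau$ to the likelihood ratio. The second contributes $B_{t-1}a_t$, because after round $t$ the two executions hold the same records. Therefore
$$\Lambda:=\frac{d\tilde Q}{dP}=B_\tau+\sum_{t\le\tau}B_{t-1}a_t .$$
Put $\xi_t=B_{t-1}a_t\in[0,4z]$ and $\zeta_t=B_{t-1}(1-b_t)\in[0,2z]$. The $\zeta_t$ telescope, so
$$\sum_t\zeta_t=1-B_\tau\le1,\qquad \Lambda-1=\sum_t(\xi_t-\zeta_t). \tag{5}$$
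By (4), $\xi_t$ and $\zeta_t$ have the same conditional mean given the earlier rounds. Call it $h_t$.

We now show that $\Lambda$ is concentrated under $P$. Let $|\theta|\le1/(24z)$, and put $\kappa=24z\theta^2\le|\theta|$ and
$$W_t=\theta(\xi_t-\zeta_t)-\kappa\zeta_t .$$
Then $|W_t|\le|\theta|(\xi_t+2\zeta_t)\le8z|\theta|\le1$, and so $W_t^2\le8z\theta^2(\xi_t+2\zeta_t)$. Given the earlier rounds, $W_t$ has mean $-\kappa h_t$ and second moment at most $24z\theta^2h_t=\kappa h_t$. Since $e^w\le1+w+w^2$ for $|w|\le1$, the conditional mean of $e^{W_t}$ is at most one. Hence $\mathbf E\exp(\sum_tW_t)\le1$. By (5), $\sum_tW_t\ge\theta(\Lambda-1)-\kappa$, so
$$\mathbf E\,e^{\theta(\Lambda-1)}\le e^{24z\theta^2}. \tag{6}$$

Let $\theta_0=\epsilon/(96z)$, which lies between $1$ and $1/(24z)$. Applying (6) with $\theta=\pm\theta_0$ gives, for either sign,
$$\mathbf E\exp\big(\theta_0(\pm(\Lambda-1)-\epsilon/2)\big)\le e^{-\epsilon^2/(384z)}\le\delta. \tag{7}$$
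Since $\max(w,0)\le e^{\theta_0w}$, the positive sign in (7) shows that every event $E$ satisfies
$$\tilde Q(E)\le(1+\epsilon/2)P(E)+\mathbf E\max(\Lambda-1-\epsilon/2,\,0)\le e^\epsilon P(E)+\delta .$$
The negative sign gives $P(\Lambda<1-\epsilon/2)\le\delta$, and so
$$P(E)\le\frac{\tilde Q(E)}{1-\epsilon/2}+\delta\le e^\epsilon\tilde Q(E)+\delta.\qquad\square$$

Let $\mathrm{Partition}(A,c,m)$ be the sequence of groups drawn by Peel in $\tau=\lfloor n/m\rfloor$ rounds, with the same $c$ and $m$ in every round.

**Theorem 5.** *For every cost $c$, Partition is $(\epsilon,\delta)$-stable, and publishing a $(1,\delta)$-private computation on each of its groups is $(\epsilon,4\delta)$-private. With probability at least $1-1/n$, both of the following hold.*

*(a) Every group is admissible and has between $m$ and $s$ records.*

*(b) For every admissible $G\subseteq A$, fewer than $s$ records of $G$ fail to lie in a group of cost at most $c(G)$.*

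*Proof.* Stability is Theorem 4 with constant computations, and privacy is Theorem 4 with $\delta_0=\delta$.

The conclusion of Lemma 2 holds in all rounds with probability at least $1-2/n^2\ge1-1/n$, and this gives (a). For (b), let $G'$ be the records of $G$ that fail, and suppose that $|G'|\ge s$. Whenever $G'\subseteq R$, Lemma 2 returns a group of cost at most $c(G')\le c(G)$. By the definition of $G'$, this group is disjoint from $G'$. By induction, $G'$ survives all rounds, and each round removes at least $m$ records. Fewer than $m\le s$ records then remain at the end, a contradiction. □

**Remark:** Theorem 4 needs the computations to be private only on admissible sets. For example, their noise may be calibrated to a bound on the diameter that the cost enforces. FriendlyCore [22] offers this for one group and a pairwise predicate.

**Remark:** When Lemma 2 succeeds, Draw need only examine sets of at most $s$ records, which takes $n^{O(s)}$ evaluations of the cost. Polynomial time for all costs should not be expected. When the admissible sets are the cliques of a graph, Theorem 5 approximates the largest clique within a factor $O(s/m)$, which is NP-hard for fixed $\epsilon$ and $\delta$ [24].

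## 4. FROM ONE GROUP TO MANY

Theorem 5(b) holds for all sets $G$ at once. We can therefore compare the partition against any solution, chosen with full knowledge of the data.

### 4.1 Fitting Many Models

Let $\ell(x,y)\in[0,1]$ be the loss of a model $y$ on a record $x$. No convexity or triangle inequality is assumed. The loss of a list $Y$ of models is $\sum_{x\in A}\min_{y\in Y}\ell(x,y)$, where an empty minimum is one. Let $\mathrm{OPT}_K$ be its infimum over lists of $K$ models.

**Theorem 6.** *Suppose that $M$ is $(1,\delta)$-private and that, for every $T$ with $|T|\ge m$,*
$$\mathbf E\sum_{x\in T}\ell(x,M(T))\ \le\ \inf_y\sum_{x\in T}\ell(x,y)+\alpha|T| .$$
*Then there is an $(\epsilon,4\delta)$-private algorithm that publishes at most $n/m$ models whose expected loss, for every $K$, is at most*
$$\mathrm{OPT}_K+\alpha|A|+Ks+1 .$$

*Proof.* Use the cost $c(T)=\inf_y\max_{x\in T}\ell(x,y)$, and publish $M(T)$ for each group $T$ of Partition. Privacy follows from Theorem 5. The failure event of that theorem adds at most one to the expected loss, so condition on a partition satisfying (a) and (b).

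Let $\mathrm{level}(x)$ be the cost of the group containing $x$, or one if there is none. Since $\inf_y\sum_{x\in T}\ell(x,y)\le|T|c(T)$, the expected loss is at most $\sum_x\mathrm{level}(x)+\alpha|A|$.

Take any models $y_1,\dots,y_K$, and put $\ell^*(x)=\min_i\ell(x,y_i)$. For $r\in[0,1]$, each set $\{x\in A:\ell(x,y_i)\le r\}$ has cost at most $r$. Applying (b) to these $K$ sets gives
$$|\{x:\mathrm{level}(x)>r\}|\ \le\ |\{x:\ell^*(x)>r\}|+Ks .$$
Integrating over $r$ yields $\sum_x\mathrm{level}(x)\le\sum_x\ell^*(x)+Ks$. □

**Corollary 7.** *Suppose that $M$ satisfies the hypothesis of Theorem 6 for group size $m_0$, and that $|A|=n$ with $n/\ln n\ge15Km_0/(\alpha z)$. Then one can publish $O(K\log n\log(1/\delta)/(\alpha\epsilon^2))$ models, with $(\epsilon,4\delta)$-privacy, whose expected loss is at most $\mathrm{OPT}_K+3\alpha n$.*

*Proof.* Take $m=\lfloor\alpha zn/(15K\ln n)\rfloor\ge m_0$. Then $1\le Ks\le\alpha n$ and $n/m\le30K\ln n/(\alpha z)$. □

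For example, let the models range over a closed convex subset of $\mathbb R^d$ of diameter one, and let each $\ell(x,\cdot)$ be convex and 1-Lipschitz. Bassily et al. [3] give an algorithm for $n$ such losses with expected excess total loss $O(\sqrt d\log^2(n/\delta))$, which is $(1,\delta)$-private with respect to replacing a record. Padding $T$ to size $n$ with zero losses makes it private in our sense. So $m_0=\tilde O(\sqrt d/\alpha)$, and $\tilde O(K\sqrt d/(\alpha^2\epsilon^2))$ records suffice.

### 4.2 Adaptive Histograms in Metric Spaces

Now let the records lie in a metric space of diameter at most one, and let the loss be distance. Then $\mathrm{OPT}_K$ is the optimal $K$-median cost, and the cost used above is the radius $\mathrm{rad}(T)$. Let $r_s(v)$ be the distance from a point $v$ to its $s$-th nearest record, or infinity if $|A|<s$.

**Theorem 8.** *Suppose that $M$ is $(1,\delta)$-private and that, for every $T$ with $|T|\ge m$, it returns a point within $\gamma\,\mathrm{rad}(T)+\eta$ of all records of $T$ with probability at least $1-1/n^2$.*

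*(a) There is an $(\epsilon,4\delta)$-private algorithm that publishes at most $n/m$ centers such that, with probability at least $1-2/n$, every point $v$ is within $(1+\gamma)r_s(v)+\eta$ of a center.*

*(b) There is a $(2\epsilon,4\delta)$-private algorithm that publishes $K$ centers whose $K$-median cost, with probability at least $1-3/n$, is at most $(2+\gamma)(\mathrm{OPT}_K+Ks)+\eta n$.*

*Proof.* For (a), publish $M(T)$ for each group of $\mathrm{Partition}(A,\mathrm{rad},m)$. Assume that Theorem 5 and all calls to $M$ succeed. The $s$ records nearest to $v$ have radius at most $r_s(v)$. So one of them lies in a group of radius at most $r_s(v)$, and is within $\gamma r_s(v)+\eta$ of that group's center. The triangle inequality gives the claim.

For (b), use the exponential mechanism to choose among the at most $n^K$ tuples of these centers. If there are no centers then $|A|<s$, and any output will do. Otherwise, with probability at least $1-1/n$, the choice is within $2(K+1)\ln n/\epsilon\le Ks$ of the best tuple.

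To bound the best tuple, take any $K$-median solution, and consider a cluster $C$ with center $v$ and cost $w$. If $|C|<s$, it costs at most $s$ under any center. Otherwise all but $s$ of its records are at distance at least $r_s(v)$ from $v$, so $|C|\,r_s(v)\le w+s$. Moving $v$ to the nearest published center then adds at most $(1+\gamma)(w+s)+\eta|C|$. Summing over the clusters completes the proof. □

The Voronoi cells of the centers in (a) form an adaptive histogram, fine where the data is dense, which can be measured with noisy counts. On the grid $[L]^d$ under $\ell_\infty$, scaled to diameter one, Lemma 1 supplies $\gamma=2$, $\eta=0$ and $m=\tilde O(\sqrt d)$. The $K$-median cost is then $4\,\mathrm{OPT}_K+\tilde O(K\sqrt d/\epsilon^2)$.

## 5. DATA SYNTHESIS AND k-ANONYMITY

Let the records have $d$ attributes, each with values in $[L]$. A *generalization scheme* is any family of boxes, with any information loss $\lambda(g)\in[0,\infty)$ attached to each box $g$. This includes suppression and numerical ranges. It also includes the multi-attribute lattices discussed in [1], since listing the leaves of a taxonomy in depth-first order makes each of its nodes an interval.

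A *$k$-anonymization* of $A$ divides it into classes of at least $k$ records, and gives each class a box of the scheme that contains it. Write $g(x)$ for the box given to $x$.

We compare a synthetic data set $S$ to an anonymization record by record. A real record $x$ and a synthetic record $y$ form a *good pair* if some box of the scheme contains both and has loss at most $\lambda(g(x))$. Under suppression, with loss the number of suppressed attributes, this says that $y$ differs from $x$ in no more attributes than the anonymization suppresses in $x$. Take a largest matching between $A$ and $S$ made of good pairs, and let $\mathrm{err}(A,S)$ be the number of records, real or synthetic, that it leaves unmatched.

For nonempty $T$, let $c(T)$ be the least loss of a box of the scheme containing $T$, or infinity if there is none. This is a cost whatever $\lambda$ is. The algorithm appears in Figure 3. As in [1], one pass finds the structure and a second pass counts.

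```
Algorithm Synthesize(A)
  Keep each record of A with probability p = ε/4, giving A'.
  Run Partition(A', c, m), with 1 in place of ε in (1).
  For each group, publish a point using Lemma 1.
  Assign each x in A to the first published y minimizing c({x, y}).
  For each published y:
      Add Laplace noise of scale 2/ε to its count.
      Round to the nearest nonnegative integer.
      Output that many copies of y.
```
**Figure 3: Data synthesis without a fixed hierarchy**

**Theorem 9.** *Let $0<\alpha<1$ and $\delta\le\alpha/28$. For every generalization scheme, Synthesize with a suitable $m$ is $(\epsilon,\delta)$-private. For a sufficiently large absolute constant $C$, every nonempty $A$ and every $k$-anonymization of $A$ with*
$$k\ \ge\ C\left(\sqrt{d\ln(1/\delta)}\,\ln\frac{28dL}{\alpha}+\frac1\alpha\right)\frac{\ln n\,\ln(1/\delta)}{\alpha\epsilon},$$
*its output satisfies $\mathbf E\,\mathrm{err}(A,S)\le\alpha|A|$.*

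*Proof.* Put $\beta=\alpha/28$. Let $m$ be the least integer that is at least $1/\beta$ and meets the requirement of Lemma 1. Let $s$ be given by (1), with 1 in place of $\epsilon$. The bound on $k$ ensures that
$$|A|\ \ge\ k\ \ge\ s/(p\beta). \tag{8}$$

By Theorem 5, the published points are a $(1,4\delta)$-private function of $A'$. By sampling, they are an $(\epsilon/2,\delta)$-private function of $A$. Given the points, the counts are those of a fixed partition and cost a further $\epsilon/2$. This proves privacy.

Call $x\in A$ *missed* if no published point forms a good pair with it. We first count the missed records of $A'$. Apply Theorem 5(b) to the sampled part of each of the at most $|A|/k$ classes. All but $s$ sampled records $x$ in each class lie in a group $T$ with $c(T)\le\lambda(g(x))$. With probability at least $1-\beta$, the point published for $T$ lies in every box containing $T$, and then $x$ is not missed. Allowing for the failure probability $1/n$ of Theorem 5, the expected number of missed records in $A'$ is at most
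$$s|A|/k+\beta p|A|+p|A|/n\ \le\ 3\beta p|A|,$$
where we used (8) and $n\ge|A|$. Hence $\sum_x\Pr[x\text{ missed}\mid x\in A']\le3\beta|A|$.

For a fixed $x$, being missed is an event that depends only on the published points. Their $(1,4\delta)$-privacy gives
$$\Pr[x\text{ missed}\mid x\notin A']\ \le\ e\Pr[x\text{ missed}\mid x\in A']+4\delta .$$
So the expected number of missed records in $A$ is at most $(3e\beta+4\delta)|A|\le13\beta|A|$.

With exact counts, we could match each record that is not missed to a copy of its assigned point. The expected error would be at most $26\beta|A|$. Each unit of error in a count adds at most one to this. Rounding at most doubles the magnitude of the noise, so each count has expected error at most $4/\epsilon$. The number of points is at most $|A'|/m$ when Theorem 5 succeeds, and at most $n/m$ always, so its expectation is at most $(p|A|+1)/m$. The noise therefore adds at most $(|A|+4/\epsilon)/m\le2\beta|A|$, again by (8). The total is $28\beta|A|=\alpha|A|$. □

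## 6. LOWER BOUNDS

We show that two features of our bounds are unavoidable: the logarithmic ratio between $s$ and $m$ for stable partitions, and the threshold $\sqrt d/\epsilon$ for synthetic data.

### 6.1 Stable Partitions

**Theorem 10.** *For all sufficiently large $n$ and all $2\le m\le n^{1/4}$, there is a cost for which no $(1,1/n)$-stable grouping procedure satisfies (a) and (b) of Theorem 5 on every input, even with probability $1/2$, with*
$$s\le\frac{m\ln n}{10\ln\ln n}.$$

*Proof.* Conditions (a) and (b) weaken as $s$ grows, so let $s$ be the integer part of this bound. Choose a prime $q$ between $n/(2m)$ and $n/m$. For large $n$ we have $m\le s\le q$.

The domain is $[s]\times\mathbb F_q$. A *curve* is the graph on $[s]$ of a polynomial of degree at most $m-2$. There are $q^{m-1}$ curves, and any $m-1$ records lie on at most one of them. Subsets of curves have cost zero, and all other sets have infinite cost. Form $A$ by including each element of the domain independently with probability $\rho=m/(100s)$. Then $\mathbf E|A|=\rho sq\le n/100$, so $|A|\le n$ with probability at least $0.99$.

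Let $Z$ be the number of curves contained in $A$. A random curve meets a fixed one in exactly $j\le m-2$ records with probability at most $\binom sjq^{-j}$. Hence
$$\frac{\mathbf EZ^2}{(\mathbf EZ)^2}\ \le\ \Big(1+\frac1{q\rho}\Big)^s+q^{-(m-1)}\rho^{-s}.$$
The first term tends to one, because $s/(q\rho)\le200s^2/n$. The second tends to zero, because for large $n$ we have $s\ln(1/\rho)\le(m\ln n)/5$ and $(m-1)\ln q\ge(m\ln n)/4$. So $A$ contains a whole curve with probability $1-o(1)$.

Suppose the procedure exists. Let $T$ be its first group, or $\bot$ if there is none or if $|A|>n$. Call the run a *success* if $T$ is an admissible set with $|T|\ge m$. By (a) and (b), success has probability at least $0.4$.

For an admissible set $U$ with $|U|\ge m-1$, let $\Gamma(U)$ be the curve containing it. In all other cases let $\Gamma(U)=\emptyset$. If the run succeeds and $x\in T$, then $x\in\Gamma(T-x)$. Applying stability for each fixed $A-x$ of size less than $n$,
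$$\begin{aligned}
\Pr[\text{success},\ x\in T]&\le\rho\Pr[x\in\Gamma(T-x)\mid x\in A]\\
&\le\rho\big(e\Pr[x\in\Gamma(T)\mid x\notin A]+1/n\big)\\
&\le3\rho\Pr[x\in\Gamma(T)]+\rho/n .
\end{aligned}$$
The last step uses $e/(1-\rho)\le3$. Summing over the domain gives $0.4m\le3\rho s+\rho sq/n\le0.03m+0.01$, a contradiction. □

### 6.2 Synthetic Data

The next bound applies to every private algorithm. It is a fingerprinting argument [5], using the distribution of Tardos [21] padded with constant columns as in [18].

**Theorem 11.** *Consider $d$ binary attributes under suppression, with loss the number of suppressed attributes. Let $\delta\le1/(800k)$. Suppose that an $(\epsilon,\delta)$-private algorithm achieves $\mathbf E\,\mathrm{err}(A,S)\le|A|/100$ for every $A$ of $k$ records and every $k$-anonymization of it. Then $k\ge\sqrt d/(700\epsilon)$.*

*Proof.* Draw $p_1,\dots,p_d$ independently. Each is $0$ with probability $0.45$ and $1$ with probability $0.45$. Otherwise it is *fractional*, with density $1/(\pi\sqrt{p(1-p)})$ on $(0,1)$. Draw records $x_1,\dots,x_k$ with independent bits $x_{ij}$ of mean $p_j$. The anonymization has one class, and suppresses exactly the nonconstant columns, all of which are fractional.

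Let $y$ be a uniformly random synthetic record, or the zero vector if there is none. Given $A$ and $S$, it fails to be in a good pair with probability at most $2\,\mathrm{err}(A,S)/k$. Indeed, either this bound exceeds one or $|S|\ge k/2$. If $y$ is in a good pair, the number of columns with $p_j\in\{0,1\}$ and $y_j\ne p_j$ is at most the number of fractional columns. The expected number of such columns is thus at most $0.1d+0.02d$.

Let $f_j(p)=\mathbf E[y_j\mid p_j=p]$, a polynomial in $p$. We have shown that $0.45\sum_j(f_j(0)+1-f_j(1))\le0.12d$, and so $\sum_j(f_j(1)-f_j(0))\ge0.7d$.

Put $\phi_{ij}=(x_{ij}-p_j)/\sqrt{p_j(1-p_j)}$ in fractional columns, and $\phi_{ij}=0$ elsewhere. Differentiating the distribution of column $j$ gives
$$\mathbf E\Big[y_j\sum_i\phi_{ij}\ \Big|\ p_j=p\Big]=\sqrt{p(1-p)}\,f_j'(p).$$
Integrating over $p$ and summing over $j$,
$$\sum_i\mathbf E\langle y,\phi_i\rangle=\frac1{10\pi}\sum_j\big(f_j(1)-f_j(0)\big)\ \ge\ \frac d{50}. \tag{9}$$

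Let $y'$ be produced in the same way after replacing $x_i$ by a fresh sample. Given the $p_j$, it is independent of $\phi_i$, whose coordinates are independent with mean zero and variance at most one. Hence $\mathbf E\langle y',\phi_i\rangle=0$ and $\mathbf E|\langle y',\phi_i\rangle|\le\sqrt d$.

Given the $p_j$ and both data sets, $y$ and $y'$ are $(2\epsilon,4\delta)$-close. Apply this to the positive and negative parts of $\langle\cdot,\phi_i\rangle$, which are bounded by $\|\phi_i\|_1$. We get
$$\mathbf E\langle y,\phi_i\rangle\le(e^{2\epsilon}-1)\sqrt d+8\delta\,\mathbf E\|\phi_i\|_1\le7\epsilon\sqrt d+8\delta d .$$
Together with (9), this gives $d/50\le7\epsilon k\sqrt d+d/100$, as required. □

## 7. CONCLUSIONS / FUTURE DIRECTIONS

Parallel composition does not need a partition fixed in advance. Groups can be chosen from the data under any monotone cost, at a logarithmic price in $n$ and $1/\delta$. For data release, this determines up to logarithmic factors the value of $k$ beyond which private synthetic data matches $k$-anonymization on nearly all records.

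Several questions remain. We do not know whether the factor $\log(1/\delta)/\epsilon^2$ in Theorem 5 is optimal, or whether a version holds with $\delta=0$. Corollary 7 publishes more than $K$ models, and it would be interesting to know when exactly $K$ suffice with no loss in approximation.

The main practical question is which costs allow Draw to be sampled efficiently. Mechanisms for monotone functions that search over subsets of the data do have efficient special cases [10]. The privacy proof uses only (2) and (3), so it applies to any faster sampler that satisfies them.
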